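# Counting and Comparing the Independence Models of Extended Factor Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Frey showed that factor graphs with directed edges express strictly more conditional independence models than Bayesian networks (BNs) and Markov random fields (MRFs) together. We determine how many they express. On $n$ variables the number is $\sum_a\binom na2^{(n-a)\binom a2}$, up to an exponentially small relative error, so its binary logarithm is $\frac{2}{27}n^3-\frac19n^2+O(n)$. Chain graphs, Bayesian hypergraphs and the mixed graphs that have since been used to unify graphical models express only $2^{O(n^2)}$. We also show that almost every factor graph model comes from a graph with two layers of variables. Frey's Bayes-ball rule can report false independencies when a function has several children, so we first give a corrected rule and prove that every factor graph has a strictly positive faithful distribution. For this rule, we decide inclusion and equivalence of models in polynomial time, and we identify exactly which models are chain graph models.*

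## 1 INTRODUCTION

A type of graphical model can be judged by the independence models it expresses, that is, by the sets of conditional independence statements that can be read from its graphs. Bayesian networks (BNs) and Markov random fields (MRFs) each express models that the other cannot (Pearl 1988). Chain graphs, which we always take in the Lauritzen–Wermuth–Frydenberg sense, contain both (Frydenberg 1990; Lauritzen 1996).

Frey (2003) unified BNs and MRFs by adding directed edges and a local normalization condition to factor graphs. His main result is that the extended factor graphs express every BN and MRF model, and also models that are of neither kind. Strictness is shown by a mixture of experts on four variables. The accompanying Bayes-ball rule is stated without a general proof of soundness or completeness, and the comparison with chain graphs is made on one example.

Later unifications have mostly used mixed graphs. Lauritzen and Sadeghi (2018) give one separation rule for graphs with four types of edge, covering ancestral graphs and the three main kinds of chain graph. Meek and Sadeghi (2026) characterize equivalence for the broad class of separable mixed graphs. Any class with a bounded number of edge types has only $2^{O(n^2)}$ models on $n$ variables. The Bayesian hypergraphs of Javidian et al. (2018) are close relatives of factor graphs, but their Markov properties are those of chain graphs, so the same bound applies. Evans (2016) separates hypergraphs from graphs by a counting argument, which concerns sets of marginal distributions and not independence models. As far as we know, even the order of magnitude of the logarithm of the number of factor graph independence models has not been determined.

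In this paper, we strengthen Frey's strict inclusion to an asymptotic formula. The number of independence models expressed by factor graphs on $n$ labeled variables is

$$
N_n=\bigl(1+O(2^{-n/500})\bigr)\sum_{a=0}^n\binom na\,2^{(n-a)\binom a2}. \tag{1}
$$

Each of these models is the exact independence model of a strictly positive discrete distribution. Thus any class of mixed graphs, under any fixed separation rule, covers at most a fraction $2^{-2n^3/27+O(n^2)}$ of them.

We begin by fixing the definition of a factor graph. We then give the corrected independence rule, prove it exact, and use it to compare factor graphs with one another and with chain graphs. After that we prove (1) and describe the typical model. We close with the limits of these results.

## 2 FACTOR GRAPHS AND THEIR BLOCKS

Let $V$ be a set of $n$ variables with finite state spaces. Logarithms are to base 2.

**Functions and blocks.** Each function in a factor graph $F$ has a *scope*, the set of variables joined to it. A variable in the scope is a *parent* if its edge points into the function, and a *child* otherwise. In particular, undirected edges are read as child edges. Every variable is a child of at least one function.

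Join two variables when they are children of the same function. The connected components are the *blocks*. A function with children belongs to the block that contains them. For a block $K$, let $\mathrm{pa}(K)$ be the set of variables outside $K$ that occur in these functions. A function without children is a *normalization function*. It is assigned to a block $K$, as indicated by Frey's dashed edges, and its scope lies in $K\cup\mathrm{pa}(K)$. Two variables *share* a function if both lie in its scope.

**Normalization.** A distribution *factorizes* according to $F$ if it is a product of nonnegative functions with the given scopes and, for every block $K$ and every value of $x_{\mathrm{pa}(K)}$,

$$
\sum_{x_K}\ \prod_{f\text{ belonging to }K}f=1. \tag{2}
$$

For directed factor graphs this is Frey's local normalization condition. In a BN the blocks are single variables. In an MRF they are the connected components.

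**Acyclicity.** We require an ordering of the blocks in which each $\mathrm{pa}(K)$ lies in blocks earlier than $K$. If every function has one child, this just forbids directed cycles. In general, forbidding directed cycles does not make the product a distribution. For binary $u,v,z$, take the indicator $[u=z]$ with children $u,z$, the indicator $[v=u]$ with child $v$, and the indicator $[z=v]$ with child $z$. There is no directed cycle and (2) holds, but the product sums to 2.

The relations "$K$ meets $\mathrm{pa}(L)$" generate a strict partial order $K<L$ on the blocks, read as "$K$ is below $L$". A union of blocks is *ancestral* if it is closed downwards. We write $\mathrm{An}(U)$ for the smallest ancestral set containing $U$.

### 2.1 From Factor Graphs to Chain Graphs

Compare a conditional distribution $f(u,v,z)$ for $z$ with a factorized one, $g(u,z)h(v,z)$. Both would be drawn as $u\to z\leftarrow v$, but only the first has a function shared by $u$ and $v$. We record these two kinds of information separately.

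The *outline* $\Gamma$ of $F$ is a graph on $V$. Whenever $v\in K$ shares a function of $K$ with $u\ne v$, it has a line $u-v$ if $u\in K$, and an arrow $u\to v$ otherwise. The outline is a chain graph. Its chain components are the blocks, and their parent sets are the sets $\mathrm{pa}(K)$.

If $u,v$ are nonadjacent in $\Gamma$ and share a function of $K$, we say that $K$ *marries* them. In that case both belong to $\mathrm{pa}(K)$.

For an ancestral set $S$, let $G_S$ be the undirected graph on $S$ that joins two variables when they share a function of a block in $S$. Equivalently,

$$
G_S\text{ consists of the adjacencies of }\Gamma\text{ within }S\text{ and the pairs married by blocks in }S. \tag{3}
$$

The usual moral graph would join every pair in $\mathrm{pa}(K)$. The idea of attaching a set of nodes to an edge, to control when the edge is used, appears in the annotated graphs of Paz, Geva and Studený (2000).

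## 3 READING OFF CONDITIONAL INDEPENDENCE

Frey's rule blocks a path of $F$ at an observed variable. It also blocks a path at a collider (a variable or function into which both path edges point) if neither the collider nor any descendant is observed.

To see why a correction is needed, take a prior on $u$ together with

$$u\to f\to z\leftarrow h\to v .$$

The choices $f(u,z)=P(z|u)$ and $h(z,v)=P(v|z)$ satisfy (2) for the block $\{z,v\}$. So every Markov chain on $u,z,v$ factorizes according to this graph. Yet the only path from $u$ to $v$ is blocked at the unobserved collider $z$, and the rule declares $u$ and $v$ independent.

We use instead the following adaptation of moralization (Lauritzen et al. 1990; Frydenberg 1990).

**The rule.** For disjoint $X,Y,Z\subseteq V$, write $X\perp Y\mid Z$ if every path from $X$ to $Y$ in $G_{\mathrm{An}(X\cup Y\cup Z)}$ meets $Z$. The set of these statements is the *model* $I(F)$.

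**Proposition 1.** *In a directed factor graph where every function has exactly one child, this rule agrees with Frey's.*

*Proof.* Here our rule fails exactly when $F$ has a path from $X$ to $Y$ that avoids $Z$ and consists of ancestors of $X\cup Y\cup Z$. A path that is unblocked in Frey's sense has these properties, because each of its nodes is an ancestor of an endpoint or of a collider.

Conversely, choose such a path $\pi$ with the fewest colliders that are not ancestors of $Z$. Suppose $c$ is one of them. There is a directed path $\rho$ from $c$ to $X\cup Y$ that avoids $Z$, and by symmetry we may assume it ends in $X$. Let $c'$ be the last node of $\pi$ on $\rho$. Follow $\rho$ backwards from $X$ to $c'$, and then follow $\pi$ to $Y$. This removes the collider $c$ and creates none, a contradiction. ∎

### 3.1 The Rule Is Exact

We use two facts about chain graphs. Their independence statements are given by separation in the moral graph of the smallest ancestral set containing the three sets involved.

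1. Every chain graph has a strictly positive distribution on finite state spaces that satisfies exactly these statements (Studený and Bouckaert 1998).
2. Such a distribution is the product of the conditionals $P(x_\tau|x_{\mathrm{pa}(\tau)})$ over the chain components $\tau$. Each conditional is a product of functions on complete sets of the graph on $\tau\cup\mathrm{pa}(\tau)$ obtained by dropping directions and joining all parents (Frydenberg 1990).

We will make each variable a group of vertices in a larger chain graph. Parviainen and Kaski (2015) observed that grouping the vertices of a BN can produce models that no BN expresses.

**Theorem 2.** *Every distribution that factorizes according to $F$ satisfies $I(F)$. For suitable finite state spaces, some strictly positive distribution factorizes according to $F$ and satisfies no other independence statement.*

*Proof.* Let $S=\mathrm{An}(X\cup Y\cup Z)$. Sum out the blocks outside $S$ in reverse order, using (2). This shows that $P(x_S)$ is the product of the functions of the blocks in $S$, whose scopes are complete in $G_S$. Suppose $X\perp Y\mid Z$, and let $X'$ be the set reachable from $X$ in $G_S-Z$. The product splits into a function on $X'\cup Z$ and a function on $S\setminus X'$. This gives the independence.

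For the second claim, write $u\Rightarrow v$ if $u$ and $v$ share a function of the block of $v$. Then $u\in\mathrm{An}(v)$ exactly when there is a sequence $u\Rightarrow\cdots\Rightarrow v$. We build a chain graph $\Gamma^*$ whose vertices, called *coordinates*, are each owned by a variable.

- Each variable $v$ owns a *root* $r_v$.
- For each function $f$, belonging to a block $K$, and each pair $u\ne v$ in its scope, add a *sensor* made of new coordinates. If the scope meets $K$, the sensor is one coordinate with parents $r_u,r_v$, owned by a member of $K$ in the scope. Otherwise $u,v\in\mathrm{pa}(K)$. Choose $z_1,\dots,z_k\in K$, with $k\ge2$ and repetitions allowed, so that consecutive members of $u,z_1,\dots,z_k,v$ share a function of $K$. Add $r_u\to s_1-\cdots-s_k\leftarrow r_v$, where $z_i$ owns $s_i$.
- For each sensor in $K$ and each variable $y$ with $K\subseteq\mathrm{An}(y)$, attach a directed path of new coordinates to the sensor. The owners along the path follow a $\Rightarrow$ sequence ending at $y$.

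Take a distribution for $\Gamma^*$ as in Fact 1, and let $x_v$ be the tuple of coordinates owned by $v$.

Each chain component of $\Gamma^*$ is owned within one block $K$. For each factor of its conditional in Fact 2, the owners of the coordinates involved lie in the scope of a single function of $K$. This is immediate for components with one coordinate. For a longer sensor, the graph in Fact 2 is a cycle of length at least four, so the factors sit on its edges. The factor on $r_ur_v$ fits into $f$, and the others fit by the choice of the $z_i$.

Multiply each factor into such a function. The product of the functions of $K$ is then the product of the conditionals of the components owned within $K$. Summing these out in reverse order gives (2). So the distribution factorizes according to $F$.

Finally, suppose a path $v_0,\dots,v_k$ in $G_S$ joins $X$ to $Y$ and avoids $Z$. Each of its edges has a sensor in a block of $S$. That sensor has a directed path to a coordinate owned by $X\cup Y\cup Z$. Hence $r_{v_0},\dots,r_{v_k}$ is a path in the moral graph that $\Gamma^*$ uses for this query. It avoids the coordinates of $Z$, so the independence fails by Fact 1. ∎

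### 3.2 Comparing Two Factor Graphs

A model may contain exponentially many statements, but a short list suffices for comparison. Order the blocks as $K_1,\dots,K_q$, parents first, and put $W_i=K_1\cup\dots\cup K_i$. The *basis* of $F$ consists of the statements $u\perp v\mid S\setminus\{u,v\}$, where $S$ is one of the sets $W_i$ or $\mathrm{An}(K_i)$, and $u,v$ are nonadjacent in $G_S$. It is a subset of $I(F)$ with fewer than $n^3$ members.

**Theorem 3.** *A strictly positive distribution that satisfies the basis of $F$ satisfies $I(F)$. Moreover, $I(F)\subseteq I(F')$ if and only if $I(F')$ contains the basis of $F$. So inclusion and equality of models are decidable in polynomial time.*

*Proof.* The Hammersley–Clifford theorem says that a strictly positive distribution factorizes over the complete sets of a graph if each nonadjacent pair is independent given the rest (Lauritzen 1996). So $P(x_S)$ factorizes over $G_S$ for each set $S$ used in the basis.

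A complete set of $G_{W_i}$ that meets $K_i$ lies in $K_i\cup\mathrm{pa}(K_i)$. Hence $p_i=P(x_{K_i}|x_{W_{i-1}})$ involves only these variables. It follows that $P(x_S)=\prod_{K_i\subseteq S}p_i$ for every ancestral $S$. In particular,

$$p_i=P(x_{\mathrm{An}(K_i)})\Big/\prod_{K_j<K_i}p_j .$$

The graphs $G_S$ grow with $S$, so by induction $p_i$ factorizes over $G_{\mathrm{An}(K_i)}$. Thus $P(x_S)$ factorizes over $G_S$ for every ancestral $S$, and $I(F)$ holds as in Theorem 2.

For the second claim, apply the first to the distribution that Theorem 2 provides for $F'$. Each basis statement is checked in $F'$ by a graph search. ∎

### 3.3 Which Models Are Chain Graph Models

Variables adjacent in the outline are never separated. Nonadjacent variables $u,v$ are separated by $\mathrm{An}(\{u,v\})\setminus\{u,v\}$, because a block that marries them lies above both. So the model determines the adjacencies of the outline.

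**Proposition 4.** *Every chain graph model is a factor graph model. The model $I(F)$ is a chain graph model if and only if $\mathrm{pa}(K)$ is complete in $G_{\mathrm{An}(K)}$ for every block $K$.*

*Proof.* Under the condition, (3) shows that each $G_S$ is the moral graph of the outline on $S$. Every chain graph is the outline of a factor graph satisfying the condition: use a function for each vertex and each edge, and a normalization function on each $\mathrm{pa}(K)$.

Conversely, suppose $x,y\in\mathrm{pa}(K)$ are nonadjacent in $G_{\mathrm{An}(K)}$. Take a shortest path $x,z_1,\dots,z_k,y$ in the outline with all $z_i\in K$, ignoring directions. No block in $\mathrm{An}(K)$ marries a pair that meets $K$, so this path is chordless in $G_{\mathrm{An}(K)}$. Any two nonconsecutive vertices $u,v$ on it are therefore separated by $\mathrm{An}(K)\setminus\{u,v\}$.

A chain graph with model $I(F)$ has the same adjacencies, so it contains this path. The separator $\mathrm{An}(\{x,y\})\setminus\{x,y\}$, computed in $F$, misses the path. Hence in the chain graph the path has a segment $u\to z_i-\cdots-z_j\leftarrow v$. Otherwise the whole path would lie in the ancestral set of its endpoints and would connect them. Now no set containing $z_i$ separates $u$ from $v$ in the chain graph, a contradiction. ∎

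## 4 BEYOND MIXED GRAPHS

We first describe a simple family of factor graphs with many different models. We then show that this family accounts for almost all models.

### 4.1 Two-Layer Factor Graphs

Split $V$ into a set $A$ of $a$ sources and a set $B$ of $n-a$ sinks. For each sink $z$, choose an undirected graph $L_z$ on $A$. Give every source a prior. For each source $u$ and sink $z$, add a function with parent $u$ and child $z$. For each edge $uv$ of $L_z$, add a function with parents $u,v$ and child $z$. We call the result a *two-layer* factor graph. For distinct sources $u,v$,

$$
u\perp v\mid (A\setminus\{u,v\})\cup\{z\}\quad\Longleftrightarrow\quad uv\notin L_z. \tag{4}
$$

So different choices of the graphs $L_z$ give different models. The difference is visible even with binary variables. If $uv\in L_z$, let $z$ be a noisy exclusive-or of $u$ and $v$, and let all other variables be independent fair bits. This distribution factorizes and violates the statement in (4).

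Put

$$\varphi(a)=(n-a)\binom a2,\qquad \varphi^*=\max_a\varphi(a),\qquad T_n=\sum_{a=0}^n\binom na2^{\varphi(a)} .$$

Since $\varphi(a+1)-\varphi(a)=a(2n-3a-1)/2$, the maximum is attained at $a=2n/3+O(1)$. This gives $\varphi^*=\frac2{27}n^3-\frac19n^2+O(n)$.

For $n/2<a<n$, the model also determines $A$, as the larger side of its complete bipartite adjacency graph. All other values of $a$ have $\varphi(a)\le n^3/16$, and $1/16<2/27$. Therefore

$$
\text{two-layer factor graphs express at least }\bigl(1-O(2^{-n})\bigr)T_n\text{ models.} \tag{5}
$$

**Theorem 5 (main theorem).** *Factor graphs on $n$ labeled variables express $N_n=(1+O(2^{-n/500}))\,T_n$ independence models. In particular,*

$$\log N_n=\tfrac2{27}n^3-\tfrac19n^2+O(n).$$

*All but a fraction $O(2^{-n/500})$ of these models are expressed by two-layer factor graphs.*

Every function in a two-layer graph has one child. So, by Proposition 1, the same formula holds under Frey's original rule for directed factor graphs with one child per function.

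The upper bound follows the stability method of Simonovits (1968). We show that an outline with many models is nearly two-layer, and then that each remaining deviation is costly. The conclusion is similar in spirit to the theorem of Kleitman and Rothschild (1975) that almost all partial orders have three layers.

### 4.2 Counting the Models with a Given Outline

In a two-layer graph, each v-structure $u\to z\leftarrow v$ of the outline contributes one bit. Charging one bit per v-structure in general would give the wrong constant. The maximum number of v-structures is $(2\sqrt3-3+o(1))\binom n3\approx0.0774\,n^3$ (Falgas-Ravry and Vaughan 2012; Huang 2014), whereas $2/27\approx0.0741$. The saving comes from the fact that a marriage has no effect if a lower block already marries the same pair.

Fix a chain graph $\Gamma$. Let $\mathrm{ch}(u)$ be the family of blocks $K$ with $u\in\mathrm{pa}(K)$. An *antichain* is a possibly empty family of pairwise incomparable blocks. Let $w(u)$ be the logarithm of the number of antichains in $\mathrm{ch}(u)$, and put

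$$\Phi(\Gamma)=\sum_{\{u,v\}\text{ nonadjacent}}\min\{w(u),w(v)\}.$$

By (3), a model with outline $\Gamma$ is determined by listing the minimal marrying blocks of each nonadjacent pair. For the pair $u,v$, these form an antichain in $\mathrm{ch}(u)\cap\mathrm{ch}(v)$. Hence

$$
N_n\le\sum_\Gamma2^{\Phi(\Gamma)}. \tag{6}
$$

Call a family of blocks *sparse* if each member is comparable with fewer than $\sqrt n$ other members. The next lemma uses the procedure of Kleitman and Winston (1982).

**Lemma 6.** *For each $u$ there is a sparse family $\mathcal R(u)\subseteq\mathrm{ch}(u)$ with $w(u)\le|\mathcal R(u)|+\sqrt n\log(n+1)$.*

*Proof.* Fix an ordering of the blocks. Given an antichain $J\subseteq \mathrm{ch}(u)$, start with the family $\mathrm{ch}(u)$. While the family is not sparse, take its first member $K$ that is comparable with at least $\sqrt n$ others. If $K\notin J$, delete $K$. If $K\in J$, record $K$, and delete it and all members comparable with it.

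At most $\sqrt n$ blocks are recorded, so there are at most $(n+1)^{\sqrt n}$ possible recorded sets. The recorded set determines the whole run, and hence the final sparse family. That family contains the rest of $J$. The bound follows by taking $\mathcal R(u)$ to be a largest sparse subfamily of $\mathrm{ch}(u)$. ∎

### 4.3 The Shape of an Outline with Many Models

The next two lemmas concern sequences of chain graphs with $n\to\infty$. All $o(\cdot)$ terms are uniform over the vertices. We write $e(U)$ for the number of edges of $\Gamma$ within $U$, and degrees count edges of every type and direction.

**Lemma 7.** *Suppose $\Phi(\Gamma)\ge(\frac2{27}-o(1))n^3$. Then there is an ancestral set $A$, with complement $B$, such that*

1. *$|A|=(\frac23+o(1))n$ and $e(B)=o(n^2)$;*
2. *every block in $A$ is below at least $n/10$ blocks in $B$;*
3. *$|\mathrm{ch}(v)|\le(\frac1{10}+o(1))n$ for every $v\in B$.*

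*Proof.* **Passing to a triangle-free graph.** Let $t(u)=|\mathcal R(u)|$. Bounding each minimum by an average and using Lemma 6, we get

$$2\Phi(\Gamma)\le\sum_ut(u)\bigl(n-d_\Gamma(u)\bigr)+o(n^3).$$

In each block $K$, choose a *leader* $\ell(K)$ that minimizes $t$. Let $H$ be the directed graph on $V$ with an arc $u\to\ell(K)$ for each $K\in\mathcal R(u)$. It is acyclic, and $u$ has out-degree $t(u)$.

Map each arc $u\to\ell(K)$ to an arrow $u\to v$ of $\Gamma$ with $v\in K$. This map is injective, and $t(v)\ge t(\ell(K))$. In any graph, $\sum_ut(u)d(u)$ is the sum of $t(u)+t(v)$ over the edges $uv$. So $\sum_u t(u)d_\Gamma(u)\ge\sum_u t(u)d_H(u)$, and

$$
\sum_{u\to v\text{ in }H}\bigl(n-d_H(u)\bigr)=\sum_ut(u)\bigl(n-d_H(u)\bigr)\ge\bigl(\tfrac4{27}-o(1)\bigr)n^3. \tag{7}
$$

A triangle of $H$ has a source $u$, and its other two vertices lead comparable blocks of $\mathcal R(u)$. So $H$ has at most $n^{5/2}$ triangles. By the triangle removal lemma, a graph with $o(n^3)$ triangles can be made triangle-free by deleting $o(n^2)$ edges (Ruzsa and Szemerédi 1978). Delete such a set of arcs from $H$. The sum over arcs in (7) loses $o(n^2)$ terms of size at most $n$, and no other term decreases. Its lower bound therefore still holds.

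**Finding two layers in $H$.** For an arc $u\to v$, put $\xi=d_H(u)/n$ and $\eta=d_H(v)/n$. Since $H$ is now triangle-free, $\xi+\eta\le1$. Give the arc the weight

$$\mu=\frac1{n^2}\Bigl(\frac1\xi+\frac1\eta\Bigr).$$

Each nonisolated vertex contributes $1/n$ to the total weight, which is therefore at most 1. Also $n-d_H(u)=n^3\mu\,h(\xi,\eta)$, where

$$h(\xi,\eta)=\frac{1-\xi}{1/\xi+1/\eta}\le\xi(1-\xi)^2\le\frac4{27}.$$

Setting $h=0$ when $\xi\eta=0$ makes $h$ continuous on the closed triangle $\xi,\eta\ge0$, $\xi+\eta\le1$. It equals $4/27$ only at $(\frac13,\frac23)$.

By (7), $\sum\mu h\ge\frac4{27}-o(1)$. So arcs of total weight $1-o(1)$ have $(\xi,\eta)=(\frac13,\frac23)+o(1)$. Call these arcs *good*. Each has weight $(\frac92+o(1))/n^2$, so there are $(\frac29+o(1))n^2$ of them. Every arc has weight at least $2/n^2$, so there are $o(n^2)$ other arcs.

Let $A_0$ and $B_0$ be the sets of tails and heads of good arcs. Their vertices have degrees $(\frac13+o(1))n$ and $(\frac23+o(1))n$ respectively, so the sets are disjoint. Summing degrees over each set gives $|A_0|=(\frac23+o(1))n$ and $|B_0|=(\frac13+o(1))n$. Thus all but $o(n^2)$ pairs in $A_0\times B_0$ are arcs. It follows that some $A_1\subseteq A_0$ of size $(\frac23-o(1))n$ consists of vertices with arcs to all but $o(n)$ vertices of $B_0$.

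**Returning to $\Gamma$.** Fix $u_0\in A_1$, and let $\mathcal B$ be the family of blocks led by its out-neighbors in $B_0$. This family has $(\frac13+o(1))n$ members. It is sparse, since it lies in $\mathcal R(u_0)$. Each vertex of $A_1$ is a parent of all but $o(n)$ of its members.

Let $A$ be the union of the blocks that are below at least $n/10$ members of $\mathcal B$. Then $A$ is ancestral and contains $A_1$. By sparseness, all members of $\mathcal B$ lie in $B=V\setminus A$. This proves property 2 and determines the sizes of $A$ and $B$.

All but $o(n)$ vertices of $B$ are leaders of members of $\mathcal B$. Two such leaders are adjacent only if their blocks are comparable, so $e(B)=o(n^2)$. For $v\in B$, all blocks in $\mathrm{ch}(v)$ lie in $B$. Fewer than $n/10$ of them belong to $\mathcal B$, and $B$ has only $o(n)$ other blocks. This proves property 3. ∎

### 4.4 The Cost of a Deviation

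When $A$ is ancestral, every edge between $A$ and $B$ is an arrow into $B$. Let $D$ be $e(A)+e(B)$ plus the number of nonadjacent pairs in $A\times B$. Thus $D$ counts the pairs on which $\Gamma$ differs from the two-layer outline with sources $A$.

**Lemma 8.** *If an ancestral set $A$ has properties 1–3 of Lemma 7, then for large $n$,*

$$\Phi(\Gamma)\le\varphi(|A|)-nD/400 .$$

*Proof.* Write $a=|A|$, $b=|B|$ and $E=e(B)$. Since $w(v)\le|\mathrm{ch}(v)|$ and no arrow leaves $B$, we have $\sum_{v\in B}w(v)\le E$.

In the sum defining $\Phi$, bound the minimum by the average for pairs within $A$ or within $B$. The pairs within $B$ then contribute at most $bE/2$. For $u\in A$ and $v\in B$, bound the minimum by $w(v)$. This gives $\Phi(\Gamma)\le\sum_{u\in A}g(u)$, where

$$
g(u)=\tfrac12w(u)(a-1-d)+\sum_{\substack{v\in B\\ v\text{ nonadjacent to }u}}w(v)+\frac{bE}{2a}. \tag{8}
$$

Here $d=d(u)$ is the number of neighbors of $u$ in $A$. Let $m=m(u)$ be the number of its nonneighbors in $B$. We claim that

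$$
g(u)\le\frac{b(a-1)}2-\frac n{200}\Bigl(d+m+\frac En\Bigr). \tag{9}
$$

Summing (9) over $A$ proves the lemma, because $a\ge n/2$ gives $\sum_u(d+m+E/n)\ge D/2$. We prove (9) in two cases.

**Case 1: at most a fraction $1/n$ of the antichains in $\mathrm{ch}(u)$ contain a block in $A$.** Write the number of the other antichains as $2^{b-\delta}$, where $0\le\delta\le b$. Since $u$ is a parent of at most $b-m$ blocks in $B$, we have $\delta\ge m$.

We also bound $\delta$ in terms of $E$. The edges within $B$ split into $b$ matchings: number the vertices and group the edges $ij$ by $i+j$ modulo $b$. One of these matchings has at least $E/b$ edges. So $B$ has at most $2^b(3/4)^{E/b}$ subsets that contain no edge. Choosing a fixed vertex from each block maps the antichains in $B$ injectively to such subsets. As $\log(4/3)>0.41$, we obtain

$$
\delta\ge m,\qquad\delta\ge0.41\,E/b\ge E/n. \tag{10}
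$$

By the case assumption, $w(u)\le b-\delta+2/n$. If $d=0$, then $w(u)=b-\delta$. In both situations,

$$
\begin{aligned}
w(u)(a-1-d)&\le(b-\delta)(a-1-d)+2d\\
&\le b(a-1)-\max\{\delta(a-1),\,bd\}+2d\\
&\le b(a-1)-0.95\,\delta(a-1)-0.05\,bd+2d .
\end{aligned}
$$

Recall that $a/n\to\frac23$ and $b/n\to\frac13$. For large $n$, the first term of (8) is therefore at most

$$\tfrac12b(a-1)-0.316\,n\delta-0.005\,nd .$$

By property 3 and (10), the second term is at most $0.101\,nm\le0.101\,n\delta$. By (10), the third is at most $b^2\delta/(0.82\,a)\le0.204\,n\delta$. Adding the three bounds,

$$g(u)\le\tfrac12b(a-1)-0.01\,n\delta-0.005\,nd .$$

Since $2\delta\ge m+E/n$ by (10), this proves (9).

**Case 2: more than a fraction $1/n$ of the antichains in $\mathrm{ch}(u)$ contain a block in $A$.** There are at most $2^d$ choices for the part of such an antichain in $A$. By property 2, each choice excludes at least $n/10$ of the at most $b$ blocks in $B$. So

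$$w(u)\le d+b-n/10+\log n .$$

The nonnegative numbers $w(u)$ and $a-1-d$ therefore have sum at most $0.9n+\log n$. Their product is at most a quarter of the square of this sum. The last two terms of (8) are $O(E)=o(n^2)$, so

$$g(u)\le\tfrac18(0.9n+\log n)^2+o(n^2)<0.102\,n^2 .$$

Since $d+m\le n$, the right side of (9) is at least $(\frac19-\frac1{200}-o(1))n^2>0.106\,n^2$. This proves (9). ∎

### 4.5 Completing the Count

*Proof of Theorem 5.* There are at most $4^{\binom n2}\le2^{n^2}$ chain graphs. Those with $\Phi(\Gamma)<\varphi^*-2n^2$ contribute at most $2^{-n^2}T_n$ to (6).

For all sufficiently large $n$, every other chain graph has an ancestral set $A$ with $\Phi(\Gamma)\le\varphi(|A|)-nD/400$. Otherwise a sequence of counterexamples would contradict Lemmas 7 and 8.

Given $A$ and $D$, such a graph is specified by choosing $D$ pairs and one of three alternative edge states for each. There are at most $(2n^2)^D$ choices. These graphs therefore contribute at most

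$$\sum_{A\subseteq V}2^{\varphi(|A|)}\sum_{D\ge0}\bigl(2n^22^{-n/400}\bigr)^D=\bigl(1+O(2^{-n/500})\bigr)T_n .$$

Together with (5), this proves both the formula and the claim about two-layer graphs. ∎

The description of the typical model also shows that hidden variables do not help the standard graphs to close the gap. Chain mixed graphs include BNs, MRFs, chain graphs and ancestral graphs. Their models are *singleton-transitive* (Sadeghi 2017, Proposition 2): if $u\perp v\mid C$ and $u\perp v\mid C\cup\{z\}$, then $u\perp z\mid C$ or $v\perp z\mid C$.

**Corollary 9.** *All but a fraction $O(2^{-n/500})$ of factor graph models cannot be obtained from the model of any chain mixed graph, of any size, by marginalizing some vertices and conditioning on others.*

*Proof.* Marginalizing and conditioning preserve singleton transitivity, directly from its definition. In a two-layer graph with $uv\notin L_z$, take $C=A\setminus\{u,v\}$. Both premises hold, and both conclusions fail because $z$ is adjacent to $u$ and $v$. At most $2^n$ two-layer graphs have every $L_z$ complete. The claim follows from Theorem 5. ∎

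## 5 CONCLUSIONS

Extended factor graphs express $2^{2n^3/27-n^2/9+O(n)}$ independence models, and we have found this number up to an exponentially small relative error. Two layers of variables suffice for almost all of them. The models include those of all chain graphs, each has a strictly positive faithful distribution, and any two can be compared in polynomial time.

These results have three limits. The state spaces in Theorem 2 depend on the graph, and we do not claim that the rule is complete when they are fixed in advance. The constant in the error term of Theorem 5 comes from the removal lemma, so the formula gives no estimate for small $n$. Finally, although factor graph models far outnumber mixed graph models, we do not claim that they include all of them.
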